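# Abstract Convexity and Finite Duality Gaps for Rescaled Augmenting Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study augmented dual problems built from the rescaled penalty $\sigma(ru)/r+\mu'u$. We ask whether the duality gap must vanish once the perturbation function is lower semicontinuous at 0 and the dual problem is feasible. It need not, even for one inequality constraint and a differentiable, convex, nondecreasing, superlinear $\sigma$. We determine exactly for which $\sigma$ it must, among augmenting functions that are continuous at 0, are bounded below on bounded sets, and have an even part with no linear upper bound. For inequality constraints, necessity is proved for nondecreasing $\sigma$. For closed convex $\sigma$, the conjugate has to grow at most exponentially under translation in a suitable direction. For nondecreasing scalar penalties that are superlinear at $+\infty$ and sublinear at $-\infty$, growth of order $t\log t$ is necessary, quadratic growth is sufficient under convexity, and both thresholds are sharp.

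**Key words:** Abstract convexity, rescaled augmenting functions, augmented Lagrangian functions, dual feasibility, duality gap.

## 1 Introduction

An augmented Lagrangian closes the duality gap of a nonconvex problem by supporting the perturbation function $p$ with curved surfaces. There are two evident obstructions. The function $p$ may fail to be lower semicontinuous at 0. Or no surface of the chosen family may lie below $p$, in which case the dual function is identically $-\infty$.

For the quadratic augmented Lagrangian, Rockafellar [10] proved that there are no other obstructions. Results of the same kind hold for penalties $r\sigma(u)$ with much more general $\sigma$ (see Rockafellar and Wets [11], Rubinov, Huang, and Yang [13], Burachik and Rubinov [3]). When $p$ is lower semicontinuous at 0, these duals obey a *dichotomy*: the dual value is either the primal value or $-\infty$.

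Nedić, Ozdaglar, and Rubinov [7], building on Nedić and Ozdaglar [6], studied the rescaled penalty

$$\frac1r\,\sigma(ru)+\mu'u,\qquad r>0,\ \mu\in\mathbb R^m,$$

with a possibly nonconvex $\sigma$. This is the scaling suited to exponential and modified barrier functions. Their zero duality gap results assume that $(0,-1)$ is not a recession direction of the epigraph of $p$, so that $p$ decreases at most linearly. This assumption is the same however fast $\sigma$ grows. It is natural to ask whether it can be replaced by dual feasibility, which is plainly necessary. In other words, which $\sigma$ make the rescaled dual obey the dichotomy?

In this paper, we answer this question under a mild standing assumption on $\sigma$ (Assumption 1). The growth conditions imposed on $\sigma$ in [7] are not enough, even for convex $\sigma$. Proposition 1 gives necessary and sufficient conditions, which compare $\sigma$ with its dilations and with the entropy-like functions $a'u\log\|u\|$. For closed convex $\sigma$, they reduce to

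$$\sigma^*(y+\nu)\le s\,\sigma^*(y)+C\qquad\text{for all }y,$$

together with a sign condition on $\nu$ (Proposition 2). For sums of scalar one-sided penalties $\theta_i$, convex or not, they reduce to a single dilation inequality (Proposition 3). For one real-valued convex penalty $\theta$ of this type, the criterion is

$$\liminf_{t\to\infty}\Big(\theta'(t)-\frac{\theta(t)}t\Big)>0 .$$

In the convex and separable cases, the criterion also yields a fixed update of $(r,\mu)$, independent of the problem, that drives the dual function to the primal value from every feasible starting point. Without convexity, arithmetic enters: two scalar penalties can each obey the dichotomy while their sum does not.

The closest earlier results are those of Wang, Yang, and Yang [14] and Dolgopolik [5]. They characterize zero duality gap for general nonlinear penalties under hypotheses on the increment of the penalty with respect to the penalty parameter. The axioms in [5] also include monotonicity in this parameter, and asymptotic nonnegativity of the penalty at feasible points for every admissible multiplier. For the rescaled penalty, the first can fail when $\sigma$ is nonconvex, and the second fails for positive multipliers when $\sigma$ is nondecreasing. Our conditions require neither, and they are necessary as well as sufficient. They let the multiplier move in proportion to $\log r$.

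Section 2 fixes the notation. Section 3 contains the abstract convexity results for general, convex, and separable augmenting functions. Section 4 translates them into duality statements and gives two examples. Section 5 concludes.

## 2 Notation, Terminology, and Basics

We order $\mathbb R^m$ coordinate-wise and write $\mu'u$ for the inner product. We use the norm $\|u\|=\sum_i|u_i|$. The vector $u^+$ is the positive part of $u$, the vector $\mathbf 1$ has all entries equal to 1, and $e_i$ is the $i$-th unit vector. We adopt the convention $\infty-\infty=\infty$.

As in [7], an *augmenting function* is a function $\sigma:\mathbb R^m\to(-\infty,\infty]$ with $\sigma(0)=0$ that is not identically 0. Let $\Omega=(0,\infty)\times\mathbb R^m$. For $w=(r,\mu)\in\Omega$ and a function $g$, define

$$T_wg(u)=\frac1r\,g(ru)+\mu'u. \tag{1}$$

The set $\Omega$ is a commutative group under $(r,\mu)\circ(\bar r,\bar\mu)=(r\bar r,\mu+\bar\mu)$, with powers $w^n=(r^n,n\mu)$. Each $T_w$ preserves the pointwise order, and for scalars $\eta$ and $c$,

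$$T_wT_{\bar w}=T_{w\circ\bar w},\qquad T_w\big(g+\eta\|\cdot\|+c\big)=T_wg+\eta\|\cdot\|+\frac cr. \tag{2}$$

Our set of elementary functions is the set $\bar H_\sigma$ of [7], enlarged by the linear terms that occur in the dual problem of that paper:

$$H=\{c-T_w\sigma\mid w\in\Omega,\ c\in\mathbb R\}. \tag{3}$$

**Definition 1** (*Abstract Convexity at 0*; cf. Rubinov [12]) The *support set* of $p:\mathbb R^m\to[-\infty,\infty]$ is $\{h\in H\mid h\le p\}$. The function $p$ is *abstract convex at 0* if $p(0)$ is the supremum of $h(0)$ over this set.

Given $p$, we let

$$q(w)=\inf_{u\in\mathbb R^m}\{p(u)+T_w\sigma(u)\},\qquad q^*=\sup_{w\in\Omega}q(w). \tag{4}$$

We have $q^*\le p(0)$, and $c-T_w\sigma\le p$ if and only if $c\le q(w)$. Thus the support set is nonempty exactly when $q^*>-\infty$, and $p$ is abstract convex at 0 exactly when $q^*=p(0)$.

**Definition 2** (*Dichotomy Property*) An augmenting function $\sigma$ has the *dichotomy property* if every $p$ that is finite and lower semicontinuous at 0, and has a nonempty support set, is abstract convex at 0.

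We write $\sigma_r=T_{(r,0)}\sigma$. If $\sigma$ is closed and convex, then $\sigma_r$ increases pointwise to the recession function $\sigma^\infty$ as $r\to\infty$ (Rockafellar [9], Theorem 8.5). We denote the convex conjugate of $\sigma$ by $\sigma^*$.

## 3 Main Results

We consider augmenting functions that satisfy the following assumption.

**Assumption 1** Let $\sigma$ be an augmenting function with the following properties:

(a) The function $\sigma$ is continuous at 0 and bounded below on bounded sets.

(b) There is no scalar $C$ such that $\sigma(u)+\sigma(-u)\le C(1+\|u\|)$ for all $u$.

Part (b) follows from either of the conditions that [7] uses for the rescaled penalty (Assumptions 3 and 4 there). Indeed, each of them gives $\sigma(t\mathbf 1)/t\to\infty$ and $\liminf\sigma(-t\mathbf 1)/t\ge0$ as $t\to\infty$.

Our first lemma reduces the dichotomy property to a family of test functions. It is a version of the peaking conditions familiar in abstract convexity (see Dolecki and Kurcyusz [4] and [12]).

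**Lemma 1** Let $\sigma$ be continuous at 0. Then $\sigma$ has the dichotomy property if and only if, for all $L>0$ and $\epsilon>0$, there is $w\in\Omega$ such that

$$T_w\sigma(u)\ge\sigma(u)+L\min\{\|u\|,1\}-\epsilon\qquad\text{for all }u. \tag{5}$$

If the property fails, there is a function $p$, finite and continuous at 0, with $-\infty<q^*<p(0)$. It can be chosen nonincreasing when $\sigma$ is nondecreasing.

**Proof.** Suppose that no $w$ satisfies (5) for some $L$ and $\epsilon$. Let

$$p(u)=-\sigma(u)-L\min\{\|u\|,1\}-L\mathbf 1'u.$$

Then $p(0)=0$, the function $p$ is continuous at 0, and $q(1,L\mathbf 1)\ge-L$. If $q(r,\mu)\ge-\epsilon$, then $w=(r,\mu-L\mathbf 1)$ satisfies (5). Hence $-L\le q^*\le-\epsilon$. The function $\min\{\|u\|,1\}+\mathbf 1'u$ is nondecreasing, so $p$ is nonincreasing when $\sigma$ is nondecreasing.

Conversely, suppose that (5) can always be satisfied. Let $p$ be finite and lower semicontinuous at 0, let $w_0=(r_0,\mu_0)$ satisfy $q(w_0)>-\infty$, and fix $\epsilon>0$. The function $p+T_{w_0}\sigma$ is bounded below, lower semicontinuous at 0, and equal to $p(0)$ there. Hence, for some $L>0$,

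$$p(u)+T_{w_0}\sigma(u)\ge p(0)-\epsilon-\frac L{r_0}\min\{r_0\|u\|,1\}\qquad\text{for all }u.$$

Applying $T_{w_0}$ to (5) and adding $p$, we find that every $w$ satisfying (5) has

$$q(w_0\circ w)\ge p(0)-\epsilon-\epsilon/r_0. \tag{6}$$

Since $\epsilon$ is arbitrary, $q^*=p(0)$. **Q.E.D.**

The second lemma shows that additive errors do not accumulate under dilations by factors greater than 1.

**Lemma 2** Let $\rho>1$ and $C\ge0$. Suppose that $w_i=(r_i,\mu_i)$ satisfies $r_i\ge\rho$ and $T_{w_i}\sigma\ge\sigma-C$ for $i=1,\dots,n$. Then

$$T_{w_1\circ\cdots\circ w_n}\sigma\ge\sigma-\frac{C\rho}{\rho-1}.$$

**Proof.** Let $C'=C\rho/(\rho-1)$. By (2), we have $T_{w_i}(\sigma-C')\ge\sigma-C-C'/\rho=\sigma-C'$. The claim follows by induction. **Q.E.D.**

### 3.1 General Augmenting Functions

The next proposition assumes neither convexity nor monotonicity.

**Proposition 1** Let $\sigma$ satisfy Assumption 1. Then $\sigma$ has the dichotomy property if and only if both of the following hold:

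(a) There exist $s>1$, $a\in\mathbb R^m$, and $C\ge0$ such that

$$\frac1s\,\sigma(su)\ge\sigma(u)+(\log s)\,a'u-C\qquad\text{for all }u, \tag{7}$$

$$\lim_{\|u\|\to\infty}\frac{\sigma(u)-a'u\log\|u\|}{\|u\|}=\infty. \tag{8}$$

(b) For every $c>0$, there exist $\bar w=(\bar r,\bar\mu)$ with $\bar r>1$, and $R>0$, such that

$$T_{\bar w}\sigma(u)\ge\sigma(u)+c\qquad\text{whenever }\max\{\|u\|,\sigma(u)\}\ge R.$$

**Proof.** We first restate (a). Given $s>1$ and $a$, let $w=(s,-a\log s)$ and $E(u)=a'u\log\|u\|$, with $E(0)=0$. Then (7) reads $T_w\sigma\ge\sigma-C$. Moreover, $T_wE=E$, so that for $u\ne0$,

$$\frac{\sigma(s^nu)-E(s^nu)}{\|s^nu\|}=\frac{T_{w^n}\sigma(u)-E(u)}{\|u\|}.$$

Therefore (8) is equivalent to

$$T_{w^n}\sigma\to\infty\quad\text{uniformly on }\{u\mid 1\le\|u\|\le s\}. \tag{9}$$

*Necessity.* Choose $\delta\in(0,1]$ such that $|\sigma(u)|\le1$ for $\|u\|\le\delta$. By Lemma 1, for every integer $j>1/\delta$ there is $w_j=(r_j,\mu_j)$ with

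$$T_{w_j}\sigma(u)\ge\sigma(u)+j\min\{\|u\|,1\}-1\qquad\text{for all }u. \tag{10}$$

We claim that $r_j>1$. If $r_j=1$, then adding (10) at $u$ and $-u$, with $\|u\|=\delta$, gives $0\ge2j\delta-2$, which is false. Suppose that $r=r_j<1$, and let $S(u)=\sigma(u)+\sigma(-u)$. By (10), $S(u)\le S(ru)/r+2$. For $\|u\|>\delta$, iterate this relation up to the least $n$ with $r^n\|u\|\le\delta$. We obtain

$$S(u)\le2\sum_{k=0}^nr^{-k}\le\frac{2r^{-n}}{1-r}\le\frac{2\|u\|}{r(1-r)\delta},$$

which contradicts Assumption 1(b). The claim follows.

If $\max\{\|u\|,\sigma(u)\}\ge2$, then $\|u\|>\delta$. Hence (10) gives (b), with $R=2$ and $j$ large.

To prove (a), we build a single element of $\Omega$ from finitely many $w_j$. Let $\gamma_j=(\log r_j,\mu_j)\in\mathbb R^{1+m}$. Choose a finite index set $J$ such that the vectors $\gamma_i$, $i\in J$, span the same subspace as all the $\gamma_j$. Let $w=(s,\mu)$ be the product of the $w_i$, $i\in J$, and let $a=-\mu/\log s$. By Lemma 2, there is $C$ such that $T_z\sigma\ge\sigma-C$ for every product $z$ of nonnegative powers of the $w_i$, $i\in J$. In particular, (7) holds.

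Fix $j$, write $\gamma_j=\sum_{i\in J}t_i\gamma_i$, and let $k_i=\lceil t_i\rceil$. Then

$$n\sum_{i\in J}\gamma_i=\sum_{i\in J}(k_i-t_i)\gamma_i+\gamma_j+\sum_{i\in J}(n-k_i)\gamma_i.$$

For $n\ge\max_ik_i$, this means that $w^n=\hat w\circ w_j\circ z$. Here $z$ is a product of the above kind, and $\hat w=(\hat r,\hat\mu)$ satisfies

$$1\le\hat r\le s,\qquad\|\hat\mu\|\le\sum_{i\in J}\|\mu_i\|.$$

These bounds do not depend on $j$. By (2) and (10), for $1\le\|u\|\le s$ we have

$$T_{w^n}\sigma(u)\ge\frac1{\hat r}\big(\sigma(\hat ru)+j-1-C\big)+\hat\mu'u\ge\frac js-M.$$

The constant $M$ is independent of $j$, $n$, and $u$, because $\sigma$ is bounded below on the ball of radius $s^2$. Since $j$ is arbitrary, (9) holds.

*Sufficiency.* Fix $L>0$ and $\epsilon>0$. By (7) and Lemma 2, there is $C'$ with $T_{w^n}\sigma\ge\sigma-C'$ for all $n$. Take $\bar w$ and $R$ from (b) with $c=L+C'$, and let

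$$B=\{u\mid\|u\|<R,\ \sigma(u)<R\}.$$

We show that $\bar w\circ w^n$ satisfies (5) for all large $n$. For $u\notin B$ and every $n$,

$$T_{\bar w\circ w^n}\sigma(u)\ge T_{\bar w}\sigma(u)-C'\ge\sigma(u)+L.$$

It remains to treat $u\in B$. The function $\sigma-T_{\bar w}E+L\min\{\|\cdot\|,1\}$ is bounded above on $B$ and tends to 0 at the origin. Hence there is $K>0$ such that

$$\sigma(u)+L\min\{\|u\|,1\}\le T_{\bar w}E(u)+K\|u\|+\epsilon/2\qquad\text{for all }u\in B.$$

By (8) and Assumption 1(a), there is $C_K\ge0$ such that $\sigma\ge E+K\|\cdot\|-C_K$ everywhere. Using $T_wE=E$ and (2), we obtain

$$T_{\bar w\circ w^n}\sigma\ge T_{\bar w}E+K\|\cdot\|-C_Ks^{-n}.$$

Thus (5) holds on $B$ as soon as $C_Ks^{-n}\le\epsilon/2$, and Lemma 1 applies. **Q.E.D.**

Conditions (a) and (b) are unchanged if we add to $\sigma$ a bounded function that vanishes and is continuous at 0. In particular, the dichotomy property involves no peak or valley condition at the origin.

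The proof also identifies dual sequences that converge.

**Corollary 1** Let $\sigma$ satisfy Assumption 1, and let $w=(s,\mu)$ satisfy $s>1$ and $T_w\sigma\ge\sigma-C$. Suppose that for all $\delta>0$ and $c>0$, we have $T_{w^n}\sigma\ge\sigma+c$ on $\{u\mid\|u\|\ge\delta\}$ for all large $n$. Then $\sigma$ has the dichotomy property. Moreover,

$$\lim_{n\to\infty}q(r_0s^n,\mu_0+n\mu)=p(0) \tag{11}$$

whenever $p$ is finite and lower semicontinuous at 0 and $q(r_0,\mu_0)>-\infty$.

**Proof.** Taking $\delta=1$ gives (9), and hence Proposition 1(a). Taking $\delta$ as in the necessity part above gives Proposition 1(b), with $R=2$ and $\bar w$ a power of $w$. The sufficiency part then shows that $w^n$ satisfies (5) for all large $n$. Relation (11) follows from (6). **Q.E.D.**

### 3.2 Convex Augmenting Functions

For convex $\sigma$, the criterion can be read from the conjugate.

**Proposition 2** Let $\sigma$ be a closed convex function that satisfies Assumption 1. Then $\sigma$ has the dichotomy property if and only if there exist $\nu\in\mathbb R^m$, $s>1$, and $C\ge0$ such that

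$$\nu'd<0\qquad\text{for all }d\ne0\text{ with }\sigma^\infty(d)<\infty, \tag{12}$$

$$\sigma^*(y+\nu)\le s\,\sigma^*(y)+C\qquad\text{for all }y. \tag{13}$$

In this case, (11) holds for $w=(2s,-\nu)$.

**Proof.** Let $z=(s,-\nu)$. The conjugate of $T_z\sigma$ is $y\mapsto\sigma^*(y+\nu)/s$. Since $\sigma$ and $T_z\sigma$ are closed and convex, (13) is equivalent to

$$T_z\sigma\ge\sigma-C/s. \tag{14}$$

Suppose that $\sigma$ has the dichotomy property. Take $s$ and $a$ from Proposition 1(a), and let $\nu=a\log s$. Then (7) gives (14) for a suitable $C$. If $d\ne0$ and $\sigma^\infty(d)<\infty$, then $\sigma(td)\le t\sigma^\infty(d)$ for all $t>0$. Hence (8) forces $a'd<0$.

Conversely, assume (12) and (14), and let $w=(2s,-\nu)$. By Lemma 2, $T_{z^n}\sigma\ge\sigma-C'$ for some $C'\ge0$ and all $n$. Since $w^n=(2^n,0)\circ z^n$, we get $T_{w^n}\sigma\ge\sigma_{2^n}-C'$. Since $\sigma_r$ is nondecreasing in $r$, we also have $T_{w^n}\sigma(u)\ge\sigma_{2^n}(u)-n\nu'u$. Together, these give

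$$T_{w^n}\sigma(u)\ge\sigma_{2^n}(u)+n(-\nu'u)^+-C'. \tag{15}$$

In particular, $T_w\sigma\ge\sigma-C'$. On the domain of $\sigma$, define

$$D_n(u)=\sigma_{2^n}(u)-\sigma(u)+n(-\nu'u)^+.$$

Let $\delta>0$ be so small that the sphere $\|u\|=\delta$ lies in the interior of this domain. On this sphere, the functions $D_n$ are lower semicontinuous and nondecreasing in $n$. They tend to $\infty$ at every point, because either $\sigma^\infty(u)=\infty$ or $\nu'u<0$. By compactness, the convergence is uniform.

Next, let $r\ge1$, $0<\tau<1$, and $\sigma_r(u)<\infty$. The chord slope of the convex function $t\mapsto\sigma(tu)$ over $[r\tau,r]$ is at least its chord slope over $[\tau,1]$. That is,

$$\sigma_r(u)-\sigma(u)\ge\sigma_r(\tau u)-\sigma(\tau u).$$

Thus $D_n(u)\ge D_n(\delta u/\|u\|)$ whenever $\|u\|\ge\delta$ and $\sigma_{2^n}(u)<\infty$. When $\sigma_{2^n}(u)=\infty$, we have $T_{w^n}\sigma(u)=\infty$. In view of (15), the hypothesis of Corollary 1 holds. **Q.E.D.**

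If $\sigma$ is superlinear in every direction, we may take $\nu=0$. If $\sigma$ is nondecreasing, then $\sigma^\infty(-e_i)\le0$, so every component of $\nu$ must be positive and (13) is a real restriction. Quadratic growth is enough to guarantee it.

**Corollary 2** Let $\sigma$ be a closed convex augmenting function that is continuous at 0. If $\sigma(u)\ge\kappa\|u^+\|^2-C$ for some $\kappa>0$, $C\ge0$, and all $u$, then $\sigma$ has the dichotomy property.

**Proof.** Assumption 1 holds, and $\sigma^\infty(d)<\infty$ implies $d\le0$. Choose $\delta>0$ with $\sigma\le1$ on the ball of radius $\delta$, and let $\nu=(\delta\kappa/8)\mathbf 1$. Then (12) holds. It remains to verify (14) with $s=2$, for some constant.

Since $\sigma_2\ge\sigma$, it suffices to consider $u$ with $\mathbf 1'u>0$, $t=\|u\|>2\delta$, and $\sigma(2u)<\infty$. For such $u$, we have $\|u^+\|\ge t/2$. Writing $u$ as a convex combination of $\delta u/t$ and $2u$ gives

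$$(2t-\delta)\sigma(u)\le t+(t-\delta)\sigma(2u).$$

Hence

$$2t\big(\sigma_2(u)-\sigma(u)\big)\ge2(t-\delta)\big(\sigma_2(u)-\sigma(u)\big)\ge\delta\sigma(u)-t.$$

It follows that $\sigma_2(u)-\sigma(u)\ge\delta\kappa t/8-C/4-1/2\ge\nu'u-C/4-1/2$. **Q.E.D.**

### 3.3 Separable Augmenting Functions

We now consider sums of scalar functions, not necessarily convex, of the following type.

**Assumption 2** Let $\theta:\mathbb R\to(-\infty,\infty]$ be a function with the following properties:

(a) The function $\theta$ is nondecreasing and continuous at 0, with $\theta(0)=0$.

(b) We have $\theta(t)/t\to\infty$ as $t\to\infty$, and $\theta(t)/t\to0$ as $t\to-\infty$.

If $\theta_1,\dots,\theta_m$ satisfy Assumption 2, then $\sigma(u)=\sum_i\theta_i(u_i)$ is nondecreasing and satisfies Assumption 1. It also satisfies Assumption 4 of [7].

**Proposition 3** Let $\theta_1,\dots,\theta_m$ satisfy Assumption 2. Then $\sigma(u)=\sum_i\theta_i(u_i)$ has the dichotomy property if and only if there exist $s>1$, $\eta>0$, and $C\ge0$ such that

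$$\frac1s\,\theta_i(st)\ge\theta_i(t)+\eta t-C\qquad\text{for all }t\ge0\text{ and all }i. \tag{16}$$

In this case, (11) holds for $w=(s,-\tfrac\eta2\mathbf 1)$.

**Proof.** Suppose that $\sigma$ has the dichotomy property, and take $s$ and $a$ from Proposition 1(a). Since $\sigma(-te_i)\le0$ for $t>0$, relation (8) along $-te_i$ gives $a_i>0$. Relation (7) at $te_i$ then gives (16), with $\eta=(\log s)\min_ia_i$.

Conversely, assume (16). For $t\le0$, the difference $\theta_i(st)/s-\theta_i(t)$ is bounded on bounded sets and is $o(|t|)$ as $t\to-\infty$. Hence, for some $C_1$,

$$\frac1s\,\theta_i(st)-\frac\eta2\,t\ge\theta_i(t)+\frac\eta4|t|-C_1\qquad\text{for all }t\in\mathbb R\text{ and all }i.$$

Summing over $i$ gives $T_w\sigma\ge\sigma+\frac\eta4\|\cdot\|-mC_1$. By (2) and induction,

$$T_{w^n}\sigma\ge\sigma+\frac{n\eta}4\|\cdot\|-\frac{mC_1s}{s-1},$$

and Corollary 1 applies. **Q.E.D.**

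Inequality (16) is a lower bound on the multiplicative increments of $\theta_i(t)/t$, of a kind studied in the theory of regular variation (see Bingham, Goldie, and Teugels [2], Chapter 3). The factor $s$ must be common to all $i$. For convex functions, this causes no difficulty.

**Corollary 3** Let $\theta$ be a convex function that satisfies Assumption 2. If $\theta$ takes the value $\infty$, it has the dichotomy property. If $\theta$ is real-valued, with right derivative $\theta'$, it has the dichotomy property if and only if

$$\liminf_{t\to\infty}\Big(\theta'(t)-\frac{\theta(t)}t\Big)>0. \tag{17}$$

Whenever $\theta$ has the property, (16) holds for every $s>1$, with suitable $\eta$ and $C$.

**Proof.** By convexity, $\theta(st)/s\ge\theta(t)$. If $\theta(t_0)=\infty$, then (16) holds with $\eta=1$ and $C=t_0$.

Let $\theta$ be real-valued. The function $\beta(t)=t\theta'(t)-\theta(t)$ is nonnegative and nondecreasing for $t>0$, and

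$$\frac1s\,\theta(st)-\theta(t)=\int_1^s\frac{\beta(rt)}{r^2}\,dr.$$

The integral lies between $(1-1/s)\beta(t)$ and $(1-1/s)\beta(st)$. Thus, for each $s>1$, condition (16) is equivalent to $\liminf_{t\to\infty}\beta(t)/t>0$. **Q.E.D.**

The corollary applies to the exponential function $e^t-1$, the two modified barrier functions of Polyak [8], and the quadratic logarithmic function of Ben-Tal and Zibulevsky [1]. These functions, and all separable sums of them, have the dichotomy property. On the other hand, for $\alpha>0$ consider the convex differentiable function

$$\lambda_\alpha(t)=t^+\log^\alpha(1+t^+). \tag{18}$$

For $t>0$, we have $\lambda_\alpha'(t)-\lambda_\alpha(t)/t=\alpha\frac t{1+t}\log^{\alpha-1}(1+t)$. So $\lambda_\alpha$ has the dichotomy property exactly when $\alpha\ge1$.

We can now say how much is decided by growth alone.

**Proposition 4** The following statements hold for functions $\theta$ that satisfy Assumption 2.

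(a) If $\theta$ has the dichotomy property, then $\liminf_{t\to\infty}\theta(t)/(t\log t)>0$. This order of growth is attained by $\lambda_1$.

(b) If $\theta$ is convex and $\liminf_{t\to\infty}\theta(t)/t^2>0$, then $\theta$ has the dichotomy property. For every continuous $\phi$ with $\phi(t)=o(t^2)$ as $t\to\infty$, there is a real-valued convex $\theta$, with $\theta\ge\phi$ on $[1,\infty)$, that does not have it.

(c) For every continuous $\phi$, there is a real-valued continuous $\theta$, with $\theta\ge\phi$ on $[1,\infty)$, that does not have the dichotomy property.

**Proof.** (a) This follows from (8), since $a>0$ by the proof of Proposition 3.

(b) By Corollary 3, we may assume that $\theta$ is real-valued. Corollary 2 applies to $\max\{\theta,0\}$. This gives the first claim, because (16) involves only $t\ge0$.

For the second claim, we may assume that $\phi(t)\ge t^{3/2}$ on $[1,\infty)$. Let $\psi(T)=\max_{1\le t\le T}\phi(t)/t$, so that $\psi(T)=o(T)$. Start with $t_0=1/2$. Given $t_j$, choose $t_{j+1}\ge2t_j$ so large that $c_j=2\psi(2t_{j+1})$ satisfies

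$$c_jt_j\le\frac{t_{j+1}}{j+1}.$$

Define

$$\theta(t)=\max\Big\{0,\ \sup_{j\ge0}c_j(t-t_j)\Big\}.$$

Locally, this is a maximum of finitely many affine functions, so $\theta$ is real-valued and convex. On $[2t_j,2t_{j+1}]$, we have $\theta(t)\ge c_jt/2\ge\phi(t)$. Hence $\theta\ge\phi$ on $[1,\infty)$, and Assumption 2 holds.

Near $t=t_{j+1}/2$, only the zero function and the lines with index at most $j$ can be active. At this point, therefore,

$$t\theta'(t)-\theta(t)\le c_jt_j\le\frac{2t}{j+1},$$

and (17) fails.

(c) Let $t_j=(j+1)!$ for $j\ge1$. The intervals $[t_j,jt_j]$ are disjoint. We can thus choose a continuous nondecreasing $\theta$ that vanishes for $t\le0$, exceeds $\phi(t)$ and $t^2$ for $t\ge1$, and is constant on each of these intervals. For any $s>1$ and $j\ge s$, we have $\theta(st_j)/s\le\theta(t_j)$. So (16) fails. **Q.E.D.**

## 4 Application to Constrained Optimization Duality

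Let $X$ be a nonempty subset of $\mathbb R^n$, and let $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$. We consider the problem

$$\begin{array}{ll}\min&f_0(x)\\ \text{s.t.}&x\in X,\ f(x)\le0,\end{array} \tag{19}$$

with optimal value $f^*$. Its perturbation function and augmented Lagrangian are

$$p(u)=\inf\{f_0(x)\mid x\in X,\ f(x)\le u\},\qquad l(x,w)=f_0(x)+\inf_{u\ge f(x)}T_w\sigma(u).$$

For the equality constrained version, we replace the inequalities in these formulas by equalities. In both versions, $f^*=p(0)$, and exchanging the two infima shows that the dual function $\inf_{x\in X}l(x,w)$ is the function $q(w)$ of (4). We call the dual problem *feasible* if $q$ is not identically $-\infty$.

**Proposition 5** (*Zero Duality Gap and Dual Feasibility*) Let $\sigma$ satisfy Assumption 1.

(a) Suppose that $\sigma$ satisfies conditions (a) and (b) of Proposition 1. Then a problem of either type with finite $f^*$ has zero duality gap if and only if $p$ is lower semicontinuous at 0 and the dual problem is feasible.

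(b) Suppose that one of these conditions fails. Then there is an equality constrained problem for which $p$ is continuous at 0 and $-\infty<q^*<f^*<\infty$. If $\sigma$ is nondecreasing, there is also such a problem of the form (19).

**Proof.** (a) Sufficiency is Proposition 1. For necessity, note that $q(w)\le\liminf_{u\to0}p(u)$ for every $w$, because $T_w\sigma$ vanishes and is continuous at 0.

(b) Take the function $p$ from Lemma 1. Let $X$ be its epigraph, and let $f_0(v,t)=t$ and $f(v,t)=v$. The equality constrained problem has perturbation function $p$. So does problem (19) when $p$ is nonincreasing. **Q.E.D.**

For closed convex or separable $\sigma$, the conditions in Proposition 5 can be replaced by those of Proposition 2 or Proposition 3, respectively. When they hold, (11) gives an explicit dual maximizing sequence.

The first example shows how a finite gap arises for a convex penalty.

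**Example 1** Let $\sigma=\lambda_{1/2}$, as in (18), and consider the problem

$$\min\ -\sigma(x)-x^+\qquad\text{s.t. }x\in[-1,\infty),\ x\le0.$$

We have $f^*=0$. The perturbation function equals $-\sigma(u)-u^+$ for $u\ge-1$ and $\infty$ otherwise. All hypotheses of Proposition 5(b) of [7] hold except the recession condition. The dual function is

$$q(r,\mu)=\inf_{u\ge-1}\big\{\sigma_r(u)-\sigma(u)-u^++\mu u\big\}.$$

For every $r>0$, we have $\sigma_r(u)-\sigma(u)=o(u)$ as $u\to\infty$. Hence $q(r,\mu)=-\infty$ for $\mu<1$. For $\mu\ge1$, the point $u=-1$ gives $q(r,\mu)\le-1$. Since $q(1,1)=-1$, we obtain

$$q^*=-1<0=f^*.$$

Dual feasibility forces the multiplier to be at least 1, and no increase of $r$ relaxes this bound. By contrast, the penalty $r\sigma(u)$ closes the gap of the same problem, since $\inf_u\{(r-1)\sigma(u)-u^+\}\to0$ as $r\to\infty$.

The second example uses a log-periodic factor, a standard device in regular variation [2].

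**Example 2** For $b\ge2$, let $h_b(t)=1+\frac1{20}\sin(2\pi\log_bt)$, and define

$$\omega_b(t)=\begin{cases}h_b(t)\,t\log t&t\ge1,\\0&t<1.\end{cases}$$

For $t>1$, the derivative is at least $(1+\log t)\big(1-\frac1{20}-\frac{2\pi}{20\log b}\big)>0$. So $\omega_b$ satisfies Assumption 2. For $t\ge\max\{1,1/s\}$,

$$\frac{\omega_b(st)/s-\omega_b(t)}t=h_b(st)\log s+\big(h_b(st)-h_b(t)\big)\log t.$$

If $s=b^k$ for an integer $k\ge1$, the right-hand side is at least $\frac{19}{20}\log s$. If $s$ is not an integer power of $b$, then $h_b(st)-h_b(t)$ is a nonzero sinusoid in $\log t$, and the lower limit as $t\to\infty$ is $-\infty$. Thus (16) holds for $\omega_b$ exactly when $s\in\{b,b^2,\dots\}$. This has two consequences.

First, $\omega_b$ has the dichotomy property, but the penalty parameter must be tuned exactly. Take $\sigma=\omega_b$ and the problem of minimizing $-\omega_b(x)$ subject to $x\le0$. Then $q(b^k,0)=0=f^*$ for all integers $k\ge0$. However, $q(r,\mu)=-\infty$ for every $\mu$ whenever $r$ is not an integer power of $b$.

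Second, no power of 2 greater than 1 is a power of 3. By Proposition 3, the function

$$\sigma(u_1,u_2)=\omega_2(u_1)+\omega_3(u_2)$$

lacks the dichotomy property, although each summand has it. By Proposition 5, some problem with two inequality constraints has a finite positive duality gap for this $\sigma$, with a perturbation function that is continuous at 0.

## 5 Conclusions

Under Assumption 1, we characterized the augmenting functions for which lower semicontinuity and dual feasibility suffice to close the gap of the rescaled augmented dual. For these functions, which include the exponential and modified barrier functions, the recession condition of [7] can be replaced by dual feasibility. For all others, a finite positive gap occurs. Among the scalar penalties of Assumption 2, growth slower than $t\log t$ always permits such a gap, and quadratic growth rules it out under convexity. Between the two rates, growth alone does not decide the matter, and the convex case is settled by (17).

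Two cases are not covered. For inequality constraints, we proved necessity only for nondecreasing $\sigma$. We also excluded functions whose even part is linearly bounded above, such as $\|u\|^{1/2}$, for which the penalty can be strengthened by letting $r$ tend to 0.

## References

[1] Ben-Tal A. and Zibulevsky M., "Penalty/barrier multiplier methods for convex programming problems," *SIAM Journal on Optimization*, vol. 7, pp. 347-366, 1997.

[2] Bingham N. H., Goldie C. M., and Teugels J. L., Regular Variation, Cambridge University Press, Cambridge, 1987.

[3] Burachik R. S. and Rubinov A., "Abstract convexity and augmented Lagrangians," *SIAM Journal on Optimization*, vol. 18, pp. 413-436, 2007.

[4] Dolecki S. and Kurcyusz S., "On Φ-convexity in extremal problems," *SIAM Journal on Control and Optimization*, vol. 16, pp. 277-300, 1978.

[5] Dolgopolik M. V., "Convergence analysis of primal-dual augmented Lagrangian methods and duality theory," arXiv:2409.13974, 2024.

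[6] Nedić A. and Ozdaglar A., "Separation of nonconvex sets with general augmenting functions," *Mathematics of Operations Research*, vol. 33, pp. 587-605, 2008.

[7] Nedić A., Ozdaglar A., and Rubinov A., "Abstract convexity for nonconvex optimization duality," manuscript of October 30, 2006.

[8] Polyak R., "Modified barrier functions: theory and methods," *Mathematical Programming*, vol. 54, pp. 177-222, 1992.

[9] Rockafellar R. T., Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

[10] Rockafellar R. T., "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control*, vol. 12, pp. 268-285, 1974.

[11] Rockafellar R. T. and Wets R. J.-B., Variational Analysis, Springer-Verlag, New York, 1998.

[12] Rubinov A. M., Abstract Convexity and Global Optimization, Kluwer Academic Publishers, Dordrecht, 2000.

[13] Rubinov A. M., Huang X. X., and Yang X. Q., "The zero duality gap property and lower semicontinuity of the perturbation function," *Mathematics of Operations Research*, vol. 27, pp. 775-791, 2002.

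[14] Wang C. Y., Yang X. Q., and Yang X. M., "Nonlinear augmented Lagrangian and duality theory," *Mathematics of Operations Research*, vol. 38, pp. 740-760, 2013.
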